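# Undecidability of convergence for Q-learning in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- Two coupled tabular Q-learners can be made to follow an essentially arbitrary vector field.
- Whether Feudal Q-learning converges is undecidable, and so is whether it solves its task.
- This holds for the sampled, single-trajectory algorithm with tables of bounded size.
- No computable finite-time bound covers the problems on which the algorithm succeeds.

## ABSTRACT

A basic question in Hierarchical Reinforcement Learning is when two levels that learn simultaneously converge. We prove that for Feudal Q-learning this question has no algorithmic answer. Fix polynomial two-timescale step-sizes and Boltzmann exploration with a slowly vanishing temperature. From any Turing machine we construct a feudal problem, with two goals and a bounded number of states and actions, for which the following holds with probability arbitrarily close to one. If the machine halts, the Q-functions converge and the hierarchy learns an optimal policy. Otherwise they do not converge, and the hierarchy earns an arbitrarily small fraction of the optimal return forever. The proof shows that the slow dynamics of the algorithm are universal, and uses the vanishing temperature to run longer and longer computations without error.

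## 1. Introduction

Tabular Q-learning converges in every finite discounted Markov Decision Process (MDP) that is sufficiently explored [2,3]. Feudal Reinforcement Learning [4] couples two such learners: a high level that selects goals and a low level that is rewarded for achieving them. Each level is then part of the other's environment. The resulting non-stationarity is a recognized difficulty of Hierarchical Reinforcement Learning (HRL) [5].

Convergence is known when the low-level problem does not depend on the high-level policy [6], and finite-sample guarantees have recently been obtained for other hierarchical schemes [7,8]. Manenti and Iannelli [1] formulated Feudal Q-learning, in which the dependence runs in both directions, and asked under which conditions it converges. Their Theorem 1 asserts convergence and boundedness under timescale separation. The convergence part rests on their Lemma 2, whose proof uses the contraction estimate for a *fixed* low-level policy. Along the slow dynamics, however, that policy depends on the high-level Q-function.

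We show that this dependence is strong enough to simulate any computation. Consequently, no decidable condition on the problem data characterizes convergence. The algorithm is not modified or idealized: it starts from zero tables, follows one sampled trajectory, and updates one entry per level at each step.

Learning in games can cycle or be chaotic [9–11], and stationary equilibria of turn-based games are PPAD-hard to compute [12,13]. The closest works are those of Andrade, Frongillo and Piliouras [14,15], who proved that replicator dynamics can approximate arbitrary flows and are Turing complete. Those dynamics are deterministic and run in continuous time with exact real numbers. For online gradient descent, PSPACE-hardness was shown in [16]. A sampled algorithm raises a further obstacle, since noise of fixed size destroys the computational universality of bounded analog systems [17,18]. In Feudal Q-learning the errors do vanish, but too slowly to support one infinite simulation. We therefore make the learner restart its computation before it becomes unreliable. To our knowledge, this is the first undecidability result for the convergence of a sampled tabular Q-learning algorithm.

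Several ingredients are borrowed. The low-level reward is a proper scoring rule [19]. The dependence of an entry's learning speed on its action probability is discussed in [20]. Computation with piecewise-constant vector fields, clocks, piecewise-linear maps and queues goes back to [21–24].

The contributions are the following:

- We prove that the high-level policy can be made to follow any prescribed inward-pointing vector field, for all time (Theorem 1).
- We prove that convergence of Feudal Q-learning is undecidable, as is its success on the original task (Theorem 2).
- We deduce that its learning time has no computable bound (Corollary 1).
- We show that the obstruction is purely dynamical, since all our problems have an explicit optimal equilibrium (Lemma 2).

*Notation.* We write $\|\cdot\|$ for the infinity norm, $y^+=\max\{y,0\}$ componentwise, $\mathbb 1[\cdot]$ for an indicator, and $\mathbf 1$ for the all-ones vector.

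## 2. Problem formulation

### 2.1. High- and low-level MDPs

We use the model of [1] with a new goal at every step ($T=1$). A *feudal problem* consists of a finite MDP $\langle\mathcal S,\mathcal A,P,r,\gamma^{\rm h}\rangle$, a finite goal set $\Omega$, a low-level reward $r^{\rm l}(s,\omega,a)$, and a low-level discount factor $\gamma^{\rm l}$. All data are rational. The factors $\gamma^{\rm h},\gamma^{\rm l}\in(0,1)$ are arbitrary and fixed throughout.

Given the policy of the other level, the Bellman operators are

$$(\mathcal T^{\rm h}_{\pi^{\rm l}}Q)(s,\omega)=\sum_a\pi^{\rm l}(a|s,\omega)\Big[r(s,a)+\gamma^{\rm h}\sum_{s'}P(s'|s,a)\max_{\omega'}Q(s',\omega')\Big],$$

$$(\mathcal T^{\rm l}_{\pi^{\rm h}}Q)(s,\omega,a)=r^{\rm l}(s,\omega,a)+\gamma^{\rm l}\sum_{s',\omega'}P(s'|s,a)\,\pi^{\rm h}(\omega'|s')\max_{a'}Q(s',\omega',a').$$

The *coupled Bellman equations* are

$$Q^{\rm h}=\mathcal T^{\rm h}_{\pi^{\rm l}}Q^{\rm h},\qquad Q^{\rm l}=\mathcal T^{\rm l}_{\pi^{\rm h}}Q^{\rm l},\qquad \pi^{\rm h},\pi^{\rm l}\text{ greedy for }Q^{\rm h},Q^{\rm l}.\tag{1}$$

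### 2.2. Feudal Q-learning updates

The algorithm starts at an index $n_0$, in any state, with both tables equal to zero. It draws $\omega_n\sim\pi^{\rm h}_n(\cdot|s_n)$, $a_n\sim\pi^{\rm l}_n(\cdot|s_n,\omega_n)$ and $s_{n+1}\sim P(\cdot|s_n,a_n)$. Only the visited entries change:

$$Q^{\rm h}_{n+1}(s_n,\omega_n)=(1-\beta_n)Q^{\rm h}_n(s_n,\omega_n)+\beta_n\Big[r(s_n,a_n)+\gamma^{\rm h}\max_\omega Q^{\rm h}_n(s_{n+1},\omega)\Big],\tag{2a}$$

$$Q^{\rm l}_{n+1}(s_n,\omega_n,a_n)=(1-\alpha_n)Q^{\rm l}_n(s_n,\omega_n,a_n)+\alpha_n\Big[r^{\rm l}(s_n,\omega_n,a_n)+\gamma^{\rm l}\max_aQ^{\rm l}_n(s_{n+1},\omega_{n+1},a)\Big].\tag{2b}$$

**Assumption 1 (Step-sizes).** The sequences $\alpha_n,\beta_n\in(0,1]$ are computable, with $\alpha_n=\Theta(n^{-E_\alpha})$, $\beta_n=\Theta(n^{-E_\beta})$ and $\frac12<E_\alpha<E_\beta<1$.

**Assumption 2 (Boltzmann exploration).** The policies are $\pi^{\rm h}_n(\omega|s)\propto\exp(Q^{\rm h}_n(s,\omega)/\tau_n)$ and $\pi^{\rm l}_n(a|s,\omega)\propto\exp(Q^{\rm l}_n(s,\omega,a)/\tau_n)$. The temperature $\tau_n$ is computable and decreases to zero. For some rational $C_\tau>0$ and all $n\ge3$,

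$$\tau_n\ge C_\tau/\log n,\qquad \tau_n/\tau_{n+1}\le1+1/n.$$

Assumption 1 covers the exponents $0.6$ and $0.8$ used in [1]. Assumption 2 covers logarithmic cooling, the usual way to combine vanishing temperature with infinite exploration [25]. We fix any such schedules, and often write $\tau$ for $\tau_n$.

Each update is a convex combination. Hence the tables are always bounded by $\|r\|/(1-\gamma^{\rm h})$ and $\|r^{\rm l}\|/(1-\gamma^{\rm l})$, and only convergence is at issue.

### 2.3. Problem statement

Let $V_n(s)$ be the discounted return, for the reward $r$, obtained by following the frozen policies $(\pi^{\rm h}_n,\pi^{\rm l}_n)$ from $s$. Let $V^*$ be the optimal return of the original MDP. Given a complete description of the problem and the index $n_0$, we ask whether $(Q^{\rm h}_n,Q^{\rm l}_n)$ converges and whether $V_n\to V^*$.

## 3. Universality and undecidability of Feudal Q-learning

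We first turn a vector field into a feudal problem and show that the algorithm follows it. We then state the main theorem.

### 3.1. Feudal problems that encode a vector field

Define the increasing bijection $\psi$ of $\mathbb R$ and the decreasing function $\sigma$ by

$$\psi(x)=x+e^x-1,\qquad \sigma(z)=\frac1{1+e^{\psi^{-1}(z)}}.$$

The construction takes as data a dimension $d$, a rational grid $\Gamma=\{0=g_0<g_1<\dots<g_J=L\}$, a rational $\kappa\in(0,\frac12]$, a *bonus* $u:\Gamma^d\to\mathbb Q_{\ge0}$, and a *field* $f:\Gamma^d\to\mathbb Q^d$. The field must point inward:

$$f_v(q)\ge1\quad\text{whenever }q_v\le g_1.\tag{3}$$

Put $f_0\equiv1$, and choose rationals $\theta_j\in(\sigma(g_j),\sigma(g_{j-1}))$ for $j=1,\dots,J$.

The states are $\mathcal S=\{0,\dots,d\}$ and the goals are $\Omega=\{0,1\}$. An action $a=(b,q)$ consists of a bit $b$ and a *report* $q\in\Gamma^d$. The transition law does not depend on the current state:

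$$P(v|a)=\frac1{2d}\Big(1+\frac\kappa J\,\#\{j:g_j>q_v\}\Big),\qquad v=1,\dots,d.\tag{4}$$

The remaining mass, at least $1/4$, goes to state $0$. The rewards are

$$r(s,(0,q))=u(q),\qquad r(s,(1,q))=-f_s(q),\tag{5}$$

$$r^{\rm l}(s,\omega,a)=\mathbb 1[b=\omega]\big(1+\omega\,\mathbb 1[s\ne0]\big)-\frac{\gamma^{\rm l}\kappa}{2dJ}\sum_{v=1}^d\ \sum_{j:\,g_j>q_v}\theta_j.\tag{6}$$

Thus the low level is paid for matching the goal and bears a small action cost.

**Lemma 1 (Low-level best response).** *Write $\pi_v=\pi^{\rm h}(1|v)$. The fixed point of $\mathcal T^{\rm l}_{\pi^{\rm h}}$ is*

$$\lambda(\pi^{\rm h})(s,\omega,a)=\mathbb 1[b=\omega]\big(1+\omega\,\mathbb 1[s\ne0]\big)+\frac{\gamma^{\rm l}\kappa}{2dJ}\sum_{v=1}^d\ \sum_{j:\,g_j>q_v}(\pi_v-\theta_j)+c(\pi^{\rm h}),\tag{7}$$

*where $c$ is a scalar Lipschitz function.*

See Appendix A for the proof. Call $q\in\Gamma^d$ a *neighbour* of $z\in\mathbb R^d$ if each $q_v$ is the largest grid point $\le z_v$ or the smallest grid point $\ge z_v$. If $\pi_v=\sigma(z_v)$ for all $v$, every report maximizing (7) is a neighbour of $z$. The low level therefore learns to announce the high-level policy, and by (5) this announcement determines the high-level reward.

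### 3.2. The slow dynamics

**Theorem 1 (Universality).** *Consider the problem (3)–(6) under Assumptions 1 and 2, and let $\delta>0$. Suppose that $C_\tau$, and then $n_0$, exceed thresholds that are computable from the data and $\delta$. With probability at least $1-\delta$, there is $n_1\le2n_0$ such that:*

*a) $Q^{\rm l}_n=\lambda(\pi^{\rm h}_n)+O(\tau^4)$ for all $n\ge n_1$.*

*b) There is a sequence $z_n\in\mathbb R^d$, $n\ge n_1$, with $z_{n_1}=O(\tau^2)$ and the following properties, valid until $u$ is nonzero at some neighbour of $z_n$. For each $v$, we have $z_{n,v}\ge-2\tau^2$, $\pi^{\rm h}_n(1|v)=\sigma(z_{n,v})(1+O(\tau^2))$, and*

$$z_{n+1,v}=z_{n,v}+\frac{\beta_n}{2d\,\tau}\Big[\mu_{n,v}\big(\bar f_{n,v}-\tau\,\psi^{-1}(z_{n,v})\big)+O(\tau^2)\Big].\tag{8}$$

*Here $\bar f_{n,v}$ is a convex combination of the values of $f_v$ at the neighbours of $z_n$. Moreover, $\mu_{n,v}\in[1,1+\kappa]$, and $\mu_{n,v}=1$ when $z_{n,v}\ge L$.*

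*The implied constants are computable and do not depend on $n_0$.*

**Proof.** See Appendix A. □

The condition on $C_\tau$ costs nothing. Multiplying both rewards by a constant has the same effect on the policies as dividing the temperature by that constant.

Equation (8) is a perturbed Euler scheme for $\dot z=f(z)$. Take $u=0$, a fine grid and a small $\kappa$. After rescaling time, any Lipschitz field that points strictly into the cube $[0,L]^d$ is then followed forever, with an arbitrarily small error in the velocity.

We call $-\tau\psi^{-1}(z)$ the *leak*. It limits how long a computation remains accurate. It also provides a timer of length $\Theta(1/\tau)$, which we use to stop the computation in time.

### 3.3. Main result

**Theorem 2 (Undecidability of Feudal Q-learning).** *Fix schedules satisfying Assumptions 1 and 2. There are an absolute constant $N_\star$ and an algorithm with the following property. Given a Turing machine $\mathsf M$ and a rational $\delta\in(0,\frac14)$, the algorithm outputs an index $\bar n$ and a feudal problem with two goals, at most $N_\star$ states and actions, and constant optimal return $V^*>0$. For every $n_0\ge\bar n$, with probability at least $1-\delta$:*

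*a) If $\mathsf M$ halts on the empty input, then $(Q^{\rm h}_n,Q^{\rm l}_n)$ converges to a solution of (1), and $V_n\to V^*$.*

*b) If $\mathsf M$ does not halt, then neither $Q^{\rm l}_n$ nor $\pi^{\rm h}_n$ converges, and $V_n\le\delta V^*$ in every state for all $n\ge2n_0$.*

**Proof.** See Appendices B and C. □

The field in the proof alternates between resets and runs. Each run simulates a counter machine from its initial configuration. Every machine step enlarges the encoding by a factor of 16, which keeps the accumulated relative error small. The timer ends the run before the leak can corrupt it. As $\tau\to0$, the runs cover arbitrarily many machine steps, and halting releases the bonus.

**Corollary 1 (No criterion and no rate).**

*a) No algorithm distinguishes the inputs on which Feudal Q-learning converges with probability at least $0.99$ from those on which it converges with probability at most $0.01$. The same holds for the event $V_n\to V^*$.*

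*b) There is no total computable function $N$ of the input such that, whenever the tables converge and $V_n\to V^*$ with probability at least $0.99$, the event "$\|V_n-V^*\|\le\|V^*\|/2$ for all $n\ge N$" has probability at least $1/2$. This holds even among inputs with constant $V^*>0$.*

**Proof.** Part a) follows from Theorem 2 with $\delta=0.01$ and $n_0=\bar n$. For b), apply $N$ to the same input and put $n=\max\{N,2n_0\}$. The number $\mathbb E[V_n(0)^+]/V^*$ is a finite sum over trajectories, so it can be computed to any accuracy. It is at least $1/4$ if $\mathsf M$ halts and at most $0.02$ otherwise. This would decide the halting problem. □

Three remarks clarify the scope.

First, convergence remains undecidable if the starting index is fixed in advance. Add an initial state with zero rewards, which is left permanently with a tiny probability at each step. The tables remain zero until it is left, and with high probability this happens after $\bar n$.

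Second, the coupling can be arbitrarily weak. Any $\gamma^{\rm l}>0$ is allowed, and the influence $\kappa$ of actions on transitions can be as small as desired. Every state has probability at least $1/(4d)$ at every step.

Third, the policies are greedy in the limit in the sense that $\tau_n\to0$. In case b), high-level action gaps shrink with the temperature, so the probability of the greedy goal does not tend to one. If Assumption 5 of [1] is read as requiring this along the trajectory, it holds in case a) and fails in case b). Under that reading, the assumption is itself undecidable.

## 4. Game-theoretic interpretation

The updates (2) are those of two independent Q-learners in a game with alternating moves, each bootstrapping from its own next decision. Theorem 2 therefore also applies to two-timescale independent Q-learning in games of perfect information. Its cause is not the difficulty of finding an equilibrium.

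**Lemma 2 (An explicit optimal equilibrium).** *In every problem produced by Theorem 2, let the high level always select goal $0$, and let the low level play $b=\omega$ and $q=L\mathbf 1$. Each policy is the unique best response to the other, and together they attain $V^*$.*

**Proof.** When all $\pi_v$ vanish, every term $\pi_v-\theta_j$ in (7) is negative. The stated action is therefore the unique maximizer. By the construction in Appendix C, goal $0$ then earns the largest reward of the MDP at every step, while goal $1$ earns a negative reward. □

This pair is a strict Nash equilibrium. It is also a Stackelberg equilibrium, because the leader receives its largest feasible return. It exists whether or not $\mathsf M$ halts. Only the question of whether the learners reach it is undecidable.

## 5. Conclusions and outlook

Two tabular Q-learners with separated timescales can simulate any Turing machine, despite sampling noise and asynchronous updates. A general convergence theory for feudal learning must therefore restrict the problems or change the algorithm. Removing the dependence of the low level on future goals, as in [6], is one such change.

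The proof uses Boltzmann exploration, zero initialization and a designed low-level reward, and the constant $N_\star$ is large. It leaves open $\epsilon$-greedy exploration and the special case in which goals are states and the low-level reward is a pure arrival indicator.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Let $m$ be the maximum over $q$ of the middle term of (7). Then

$$\max_{a'}\lambda(s',\omega',a')=1+\omega'\,\mathbb 1[s'\ne0]+m+c.$$

Its expectation after action $a$ is $1+m+c+\sum_{v\ge1}P(v|a)\pi_v$. Substituting (4) and (6) shows that (7) is a fixed point when

$$c=\frac{\gamma^{\rm l}}{1-\gamma^{\rm l}}\Big(1+m+\frac1{2d}\sum_{v\ge1}\pi_v\Big).$$

This function is Lipschitz. The fixed point is unique because $\mathcal T^{\rm l}_{\pi^{\rm h}}$ is a contraction. □

From now on, inequalities are asserted for sufficiently large $n_0$. Each requirement compares explicit expressions in $n$ and $\tau_n$ with computable constants. By Assumptions 1 and 2, a sufficient threshold is computable. Put

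$$\eta=\tfrac14\min\{E_\alpha-\tfrac12,\ E_\beta-E_\alpha,\ 1-E_\beta\}.$$

Every negative power of $n$ is $O(\tau^4)$.

### A.1. Removing the noise

Let $\nu_n(s)=\sum_a\pi^{\rm l}_n(a|s_{n-1},\omega_{n-1})P(s|a)$, and define the visit weights

$$p_n(s,\omega)=\nu_n(s)\,\pi^{\rm h}_n(\omega|s),\qquad p_n(s,\omega,a)=p_n(s,\omega)\,\pi^{\rm l}_n(a|s,\omega).$$

Let $B$ bound both tables. Each Boltzmann probability is at least a constant times $e^{-2B/\tau}\ge n^{-2B/C_\tau}$. We require $C_\tau\ge8B/\eta$, so that all visit weights are at least $n^{-\eta}$. For all entries $i,i'$ it follows that

$$\frac1n=\beta_np_n(i)\,O(\tau^4),\qquad \frac{\beta_n}{\tau}=\alpha_np_n(i')\,O(\tau^4).\tag{A.1}$$

**Lemma 3 (Noise-free recursions).** *With probability at least $1-\delta$, there are tables $\bar Q_n=Q_n+O(\tau^4)$ such that, for all $n>n_0$ and all entries $i$,*

$$\bar Q^{\rm h}_{n+1}(i)=\bar Q^{\rm h}_n(i)+\beta_np_n(i)\big[(\mathcal T^{\rm h}_{\pi^{\rm l}_n}\bar Q^{\rm h}_n)(i)-\bar Q^{\rm h}_n(i)+O(\tau^4)\big],\tag{A.2}$$

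$$\bar Q^{\rm l}_{n+1}(i)=\bar Q^{\rm l}_n(i)+\alpha_np_n(i)\big[(\mathcal T^{\rm l}_{\pi^{\rm h}_n}\bar Q^{\rm l}_n)(i)-\bar Q^{\rm l}_n(i)+O(\tau^4)\big].\tag{A.3}$$

**Proof.** We treat the low level; the high level is identical. Let $\mathcal F_n$ be generated by the history up to and including $(s_n,\omega_n)$. The variable $Y_n=(Q^{\rm l}_{n+1}(i)-Q^{\rm l}_n(i))/\alpha_n$ is bounded and $\mathcal F_{n+1}$-measurable. Between the indices $n-1$ and $n+1$, the tables change by $O(\alpha_n)$ and the policies by $O(\alpha_n/\tau)$. Hence

$$\mathbb E[Y_n|\mathcal F_{n-1}]=p_n(i)\big[(\mathcal T^{\rm l}_{\pi^{\rm h}_n}Q^{\rm l}_n)(i)-Q^{\rm l}_n(i)\big]+O(\alpha_n/\tau).$$

The variables $M_n=Y_n-\mathbb E[Y_n|\mathcal F_{n-1}]$ form bounded martingale difference sequences along the even and along the odd indices. Also $\sum_{m\ge n}\alpha_m^2=O(n^{-8\eta})$. Therefore $\xi_n=\sum_{m\ge n}\alpha_mM_m$ converges almost surely, and the Azuma–Hoeffding inequality gives

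$$\Pr\big(|\xi_n|>n^{-2\eta}\big)\le4\exp(-c\,n^{4\eta})$$

for some $c>0$. Summed over $n>n_0$ and all entries of both tables, this is at most $\delta$.

Set $\bar Q^{\rm l}_n(i)=Q^{\rm l}_n(i)+\xi_n$. Its increment is exactly $\alpha_n\mathbb E[Y_n|\mathcal F_{n-1}]$. Replacing $Q^{\rm l}_n$ by $\bar Q^{\rm l}_n$ in the conditional mean gives a total error $O(n^{-2\eta})$, which is $p_n(i)\,O(\tau^4)$. □

All remaining arguments are deterministic and take place on this event.

### A.2. The low level

**Lemma 4 (Tracking).** *Let $\gamma<1$ and $\underline a_n=cn^{-E}$ with $c>0$ and $E<1$. Suppose that, for $n\ge m$,*

$$|e_{n+1}(i)|\le(1-a_n(i))\,|e_n(i)|+a_n(i)\big(\gamma\|e_n\|+C\tau_n^4\big),\qquad \underline a_n\le a_n(i)\le1.$$

*If $m$ is large enough, then for all $n\ge m$,*

$$\frac{\|e_n\|}{\tau_n^4}\le\max\Big\{\frac{4C}{1-\gamma},\ \frac{\|e_m\|}{\tau_m^4}\exp\Big(-\frac{1-\gamma}4\sum_{k=m}^{n-1}\underline a_k\Big)\Big\}.$$

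**Proof.** Distinguishing whether $\|e_n\|$ exceeds $2C\tau_n^4/(1-\gamma)$ gives

$$\|e_{n+1}\|\le\max\Big\{\frac{2C\tau_n^4}{1-\gamma},\ \Big(1-\frac{1-\gamma}2\,\underline a_n\Big)\|e_n\|\Big\}.$$

Divide by $\tau_{n+1}^4$, use $(\tau_n/\tau_{n+1})^4=1+O(1/n)$ and $1/n=o(\underline a_n)$, and iterate. □

*Proof of Theorem 1a).* Let $e_n=\bar Q^{\rm l}_n-\lambda(\pi^{\rm h}_n)$. The table $\lambda(\pi^{\rm h}_n)$ moves by $O(\beta_n/\tau)$ per step. By (A.1), (A.3) and the contraction property, Lemma 4 applies with $E=E_\alpha+\eta$. It gives $e_n=O(\tau^4)$ for

$$n\ge n_1:=n_0+\lceil n_0^{E_\alpha+2\eta}\rceil.\qquad\square$$

Up to the index $n_1$, the high-level table has moved by only $O(n_0^{-2\eta})$. Thus $\bar Q^{\rm h}_{n_1}=O(\tau^4)$.

**Lemma 5 (Accurate reports).** *For $n\ge n_1$ and every $(s,\omega)$, the policy $\pi^{\rm l}_n(\cdot|s,\omega)$ puts mass $1-O(\tau^4)$ on actions with $b=\omega$ that satisfy, for all $v\ge1$ and all $j$,*

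$$\pi^{\rm h}_n(1|v)\le\sigma(g_j)+\tau\ \Rightarrow\ q_v\ge g_j,\qquad \pi^{\rm h}_n(1|v)\ge\sigma(g_j)-\tau\ \Rightarrow\ q_v\le g_j.$$

**Proof.** Correcting $b$ increases (7) by at least one. If the first implication fails, then $q_v=g_{i-1}$ for some $i\le j$. Raising $q_v$ to $g_i$ increases the double sum in (7) by at least $\theta_i-\sigma(g_i)-\tau$. If the second fails, then $q_v=g_i$ for some $i>j$. Lowering $q_v$ to $g_{i-1}$ increases the sum by at least $\sigma(g_{i-1})-\theta_i-\tau$.

By Theorem 1a), every excluded action is therefore suboptimal in $Q^{\rm l}_n$ by a fixed $c>0$. Their total mass is at most $|\mathcal A|e^{-c/\tau}$. □

### A.3. The high level

*Proof of Theorem 1b).* Define

$$x_{n,v}=-\bar Q^{\rm h}_n(v,1)/\tau_n,\qquad z_{n,v}=\psi(x_{n,v}).$$

We show by induction that, over the stated range of $n$,

$$|\bar Q^{\rm h}_n(s,0)|\le\tau_n^3,\qquad \bar Q^{\rm h}_n(s,1)\le\tau_n^3\qquad\text{for all }s.\tag{A.4}$$

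This holds at $n_1$. Assume it at $n$. Then $z_{n,v}\ge-2\tau^2$ and

$$\pi^{\rm h}_n(1|v)=\frac{1+O(\tau^2)}{1+e^{x_{n,v}}}=\sigma(z_{n,v})\,(1+O(\tau^2)).\tag{A.5}$$

By Lemma 5, apart from mass $O(\tau^4)$, the low level plays $b=\omega$ and reports a neighbour of $z_n$. Also $|\max_\omega\bar Q^{\rm h}_n(s,\omega)|\le\tau^3$ for all $s$.

For goal $0$, the bonus vanishes at these reports. The Bellman target in (A.2) thus has absolute value at most $\gamma^{\rm h}\tau^3+O(\tau^4)$, and (A.1) gives

$$|\bar Q^{\rm h}_{n+1}(s,0)|\le\Big(1-\frac{1-\gamma^{\rm h}}2\,\beta_np_n(s,0)\Big)\tau_n^3\le\tau_{n+1}^3.$$

For goal $1$, the target is $-\bar f_{n,s}+O(\tau^3)$, where $\bar f_{n,s}$ is an average of $f_s$ over the neighbours. An entry below $-\tau^3$ stays negative after one step. Otherwise, either $s=0$ or $z_{n,s}<g_1$, so $\bar f_{n,s}\ge1$ by (3). The entry then decreases by at least $\beta_np_n(s,1)/2$, which exceeds $\tau_n^3-\tau_{n+1}^3$. This proves (A.4) at $n+1$.

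The change of temperature contributes $O(1/(n\tau))$ to the increment of $x_{n,v}$. By (A.1) and (A.2),

$$x_{n+1,v}-x_{n,v}=\frac{\beta_n}{\tau}\,\nu_n(v)\,\pi^{\rm h}_n(1|v)\,\big[\bar f_{n,v}-\tau x_{n,v}+O(\tau^3)\big].$$

The bracket is bounded, because $\tau x_{n,v}=-\bar Q^{\rm h}_n(v,1)$. Since $\psi'(x)=1+e^x$ and $0\le\psi''\le\psi'$,

$$z_{n+1,v}-z_{n,v}=(1+e^{x_{n,v}})\,(x_{n+1,v}-x_{n,v})\,\big(1+O(\beta_n/\tau)\big).$$

By (A.5), the factor $1+e^{x_{n,v}}$ cancels $\pi^{\rm h}_n(1|v)$ up to a factor $1+O(\tau^2)$. Finally, (4) gives $2d\,\nu_n(v)\in[1,1+\kappa]$. When $z_{n,v}\ge L$, all neighbours have $q_v=L$, so $2d\,\nu_n(v)=1+O(\tau^4)$. This proves (8). □

## Appendix B. Counter machines as pouring programs

A two-counter machine has finitely many control states and two nonnegative integer counters. A step depends on the control state $k$ and on the set $Z\subseteq\{1,2\}$ of counters that are zero. It selects a new state $k'$ and increments $\Delta_1,\Delta_2\in\{-1,0,1\}$, never decrementing zero. The halting state has no step.

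We use Minsky's theorem [26, Chapter 14]: *there are a fixed two-counter machine and a computable map $\mathsf M\mapsto c_0$ such that $\mathsf M$ halts on the empty input if and only if the counter machine halts from its initial state with counters $(c_0,0)$.*

Encode a configuration $(k,c_1,c_2)$ by the vector

$$y=(R,X_1,X_2,Y)=(1,\,2^{-c_1},\,2^{-c_2},\,\mathbf e_k),$$

called its *code*, where $\mathbf e_k$ is the unit vector of the state $k$. For each non-halting $k$ and each $Z$, define

$$A_{k,Z}\,y=16\,\big(R,\ 2^{-\Delta_1}X_1,\ 2^{-\Delta_2}X_2,\ R\,\mathbf e_{k'}\big),$$

$$D_{k,Z}(y)=(R-2Y_k)^++\sum_{i\in Z}(3R-4X_i)^++\sum_{i\notin Z}(4X_i-3R)^+.$$

Put

$$\Phi(y)=\sum_{k,Z}\big(A_{k,Z}\,y-100\,D_{k,Z}(y)\,\mathbf 1\big)^+.$$

The map $\Phi$ is positively homogeneous.

**Lemma 6 (One machine step).** *Let $y\ge0$ lie within $1/20$ of the code of a configuration. If the configuration is halting, then $\Phi(y)=0$. Otherwise $\Phi(y)=A_{k,Z}\,y$ for the applicable pair $(k,Z)$.*

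**Proof.** At a code, each linear form appearing in some $D_{k,Z}$ has absolute value at least one. Passing to $y$ changes it by at most $7/20$. Hence $D_{k,Z}(y)=0$ for the applicable pair and $D_{k,Z}(y)>1/2$ for all others. All components of $A_{k,Z}\,y$ lie in $[0,34]$, so the other terms vanish. □

A *pouring instruction* $(i,m)$, with $m$ a rational vector and $m_i=-1$, acts on nonnegative registers by

$$y\mapsto(y+y_im)^+.$$

It describes the path $(y+tm)^+$, $0\le t\le y_i$, along which register $i$ is emptied. Applying the instruction at any point of this path gives the same endpoint.

**Lemma 7 (Pouring program).** *There is a finite list of instructions, acting on the components of $y$ and on scratch registers, that maps $(y,0)$ to $(\Phi(y),0)$ for every $y\ge0$. It leaves the scratch registers at zero whatever their initial values.*

**Proof.** On the nonnegative orthant, $\Phi$ is a composition of maps $y\mapsto(Ay)^+$ with rational $A$, because nonnegative values can be carried through such a layer unchanged. For each layer use two fresh banks of registers. Pouring each input register once accumulates $A^+y$ in the first bank and $(-A)^+y$ in the second. Next, empty each register of the second bank while draining its partner in the first at rate one. This leaves $(Ay)^+$ in the first bank. After the last layer, pour the output into the original registers. Every scratch register is emptied after it is last filled. □

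Denote the instructions by $(i_\ell,m^\ell)$, $\ell=1,\dots,\Lambda$, where $\Lambda\ge2$. They do not depend on $\mathsf M$.

## Appendix C. Proof of Theorem 2

### C.1. The field

The coordinates of $z$ are the registers of Lemma 7, a *timer*, two planar *rotors*, and a *latch* $z_d$. The constants are chosen in this order:

- a mesh $h\le1/10$, with $1/h$ an integer, small in terms of the program;
- a power of four $K\ge2^{c_0}$, large in terms of the program and $c_0$;
- $L=K+3$ and any rational $\kappa\in(0,1/L]$;
- reward levels $U$ and $W$, defined below;
- the scale of the rewards and, last, the index $\bar n$.

The grid $\Gamma$ consists of the multiples of $h$ that lie in $[0,10]$ or within distance one of $\sqrt K$, $2^{-c_0}K+2$ or $K+2$. Thus $d$ and $|\Gamma|$ are bounded by absolute constants, and so are $|\mathcal S|$ and $|\mathcal A|$.

*Rotors.* A rotor with $H\ge2$ sectors is a pair of coordinates, written in polar form about $(3,3)$ with radius $\rho$ and angle $2\pi\phi/H$. Its *sector* $\ell$ is the integer nearest to $\phi$, read modulo $H$. Each sector has a Lipschitz *guard* $G_\ell(z)\in[0,1]$. With $\mathbf e_\rho,\mathbf e_\phi$ the polar unit vectors, the rotor field is

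$$10(1-\rho)\,\mathbf e_\rho+\frac{2\pi}H\min\{\rho,5\}\,w\,\mathbf e_\phi,\qquad w=1-2\,(1-4|\phi-\ell|)^+\,(1-G_\ell(z)).\tag{C.1}$$

The rotor waits in each sector until the guard opens. Let $\chi(y)=\min\{1,(4-y)^+\}$.

The *program rotor* has $\Lambda$ sectors, with guards $\chi(z_{i_\ell})$.

The *supervisor* has two sectors, called *reset* ($\ell=0$) and *run* ($\ell=1$). Its angle is measured so that the origin has $\phi=-1/3$. Its run guard is $\chi(z_{\rm timer})$. Its reset guard is

$$\chi\Big(400\Lambda\max_v|z_v-z^0_v|\Big),$$

where $v$ ranges over the registers, the timer and the coordinates of the program rotor. The targets $z^0$ are as follows. The main registers have $K$ times the initial code, plus $2\cdot\mathbf 1$. The scratch registers have $2$, and the timer has $6$. The program rotor has the point $\rho=1$, $\phi=2/3$.

*Rules.* At a grid point $q$, define each $f_v(q)$ by the first applicable rule.

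1. If $q_d\ge4$, then $f_v=W$ for all $v\ge1$.
2. If $v$ is a register, the timer or the latch, and $q_v\le1$, then $f_v=1$.
3. The latch has $f_d=W$ if $q_d\ge2$. Otherwise $f_d=1$ if the supervisor is in *run* and all registers are at most $\sqrt K$, and $f_d=-1$ if not.
4. The supervisor follows (C.1).
5. In *reset*, every remaining coordinate has $f_v=\operatorname{sign}(z_v^0-q_v)$.
6. In *run*, the timer has $f_v=0$ and the program rotor follows (C.1). The registers have velocity $m^\ell$, where $\ell$ is the sector of the program rotor.

Values of (C.1) are rounded to rationals within $h$, and are set to zero at the centre. If $\phi$ is within $h$ of a half-integer, either adjacent sector may be used. The table $f$ is therefore computable.

Let $U_0=\max\{1,\max_{v,q}(-f_v(q))\}$, which does not depend on $W>0$. Put

$$U=2U_0/\delta,\qquad W=2+U/(1-\gamma^{\rm h}),\qquad u(q)=U\,\mathbb 1[q_d\ge4].$$

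The largest extrinsic reward is $U$, and it is available in every state. Hence $V^*=U/(1-\gamma^{\rm h})$.

Condition (3) is immediate except where (C.1) is used. If a rotor coordinate is at most $h$, the radial part contributes at least $19$ to its velocity, while the tangential part has length at most $5\pi<16$. So (3) holds there too.

Finally, multiply both rewards by a rational constant small enough for Theorem 1 to apply. We analyze the equivalent problem with unscaled rewards and enlarged temperature, on the event of that theorem.

### C.2. Resets and runs

Interpolate $z_n$ linearly, giving step $n$ the duration $\beta_n/(2d\tau_n)$. The total time is infinite. By Assumption 2 and (A.1), $\log\tau$ changes at rate $O(\tau^2)$. Thus $\tau$ changes by less than a factor of two over a time $O(1/\tau)$.

In C.2 and C.3 we consider only the time before $z_d$ first reaches $3$. The bonus and Rule 1 are then inactive, so (8) applies. We take $\bar n$ so large that the error term in (8) is at most $\tau/10$, one step moves $z$ by less than $h$, and $\tau\le1/K$. In the rest of these two subsections, **implied constants depend only on the program**.

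Every threshold in the rules lies in a part of $\Gamma$ with mesh $h$, and the guards are constant across the remaining gaps. Hence a rotor that follows (C.1), with $\rho\in[\frac12,5]$, satisfies

$$\dot\rho=10(1-\rho)+O(h),\qquad\dot\phi=w+O(h).$$

For small $h$, the radius remains in $[\frac12,5]$, and the following hold.

- **(R1)** $\dot\phi\ge1/2$ whenever $|\phi-\ell|\ge1/4$ or $G_\ell=1$. In particular, sectors are visited in order.
- **(R2)** When $\phi$ first reaches $\ell$, we have $G_\ell>0$. Otherwise $\dot\phi$ would be negative near that time.
- **(R3)** At a change of sector, the neighbours of $z$ disagree about the sector for a time $O(h)$. Meanwhile, all coordinates except the latch move by $O(h)$.

Put $\varepsilon=\sqrt\tau$. Since $\psi^{-1}(z)\le\log(1+z)$ for $z\ge0$, the leak and the error term together change the velocity of a coordinate by at most $\varepsilon$, as long as that coordinate is at most $\tau^{-2}$.

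**Lemma 8 (Alternation).** *Unless $z_d$ reaches $3$, resets and runs alternate forever. Each run starts within $1/(100\Lambda)+O(h)$ of the targets $z^0$ and lasts $\Theta(1/\tau)$. The registers are always $O(1/\tau)$.*

**Proof.** We use induction over the phases. The process starts near the origin, in *reset*.

During a reset, each $|z_v-z_v^0|$ decreases at rate at least $1/2$ while it exceeds $2h$. The guard therefore eventually equals one, and the reset ends by (R1). By (R2), all these distances fall below $1/(100\Lambda)$ before it ends, and they stay there. With (R3), this gives the initial condition of the run.

During a run, the timer starts near $6$ and is moved only by the leak and the error term. On $[2,8]$ we have $\psi^{-1}\in[\frac12,2]$, so its velocity there lies in $[-4\tau,-\tau/3]$. The run cannot end before the timer falls below $4$. It ends within time $O(1)$ after the timer reaches $3$. Its duration is therefore $\Theta(1/\tau)$.

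The registers grow at a bounded rate during the run and move towards their targets during the next reset. They remain at most $K+O(1/\tau)=O(1/\tau)$. □

### C.3. Correctness of a run

Fix a run, and evaluate $\tau$ and $\varepsilon$ at its start. Negative register values are $O(\tau^2)$. We replace them by zero, which does not affect the estimates.

**Lemma 9 (One instruction).** *Suppose the program rotor enters sector $\ell$, or the run starts there, with register vector $y$. Unless the run ends first, the rotor leaves the sector after time $y_{i_\ell}+O(1+\varepsilon\|y\|)$. At time $t$ after entry, and before exit, the registers equal*

$$(y+tm^\ell)^++O(1+\varepsilon\|y\|).$$

**Proof.** The intervals in (R3) contribute $O(1)$. Outside them, a register $j$ that is above $2$ has velocity $\mu m^\ell_j+O(\varepsilon)$, where $\mu\in[1,1+\kappa]$, and $\mu=1$ above $L+1$.

If $m_j^\ell=0$, the register changes by $O(1+\varepsilon t)$. If $m_j^\ell\ne0$, it moves monotonically while above $2$ and spends time $O(L)$ in $[2,L+1]$. The factor $\mu$ then causes a total error $O(\kappa L)=O(1)$. When $m_j^\ell>0$, the register is above $2$ after time $O(1)$. When $m_j^\ell<0$, it cannot cross $2$ upwards. In all cases,

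$$z_j(t)=(y_j+tm_j^\ell)^++O(1+\varepsilon t).$$

The source register $i_\ell$ decreases at rate at least $1-\varepsilon$ until it reaches $2$. By (R2), the rotor cannot leave before this register is below $4$. By (R1), it leaves within time $O(1)$ after the register reaches $3$. This gives the duration, and hence $t=O(1+\|y\|)$ in the last display. □

A *cycle* is one revolution of the program rotor. Let $y^{(j)}$ be the vector of main registers after $j$ cycles of the run.

**Lemma 10 (Faithful simulation).** *Suppose the run completes $j$ cycles and the counter machine has a $j$-th configuration $(k,c_1,c_2)$. Then $y^{(j)}/(K16^j)$ lies within $1/20$ of its code. Moreover:*

*a) If $k$ is not halting, some register exceeds $\sqrt K+2$ at every moment of the next cycle that belongs to the run.*

*b) If $k$ is halting and the next cycle is completed, all registers at its end are $O(1+\varepsilon K16^j)$.*

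*The next cycle, or the part of it within the run, lasts $O(K16^j)$.*

**Proof.** Write $y^{(j)}/(K16^j)=(R,X_1,X_2,Y)$ and define the relative error

$$e_j=\max\big\{|R-1|,\ |2^{c_1}X_1-1|,\ |2^{c_2}X_2-1|,\ \|Y-\mathbf e_k\|\big\}.$$

It bounds the distance to the code. We prove by induction that $e_j\le1/20$ and that the scratch registers after $j$ cycles are $O(1+\varepsilon K16^j)$. By Lemma 8, $e_0\le3\cdot2^{c_0}/K$ and the scratch registers start below $3$.

Assume the claim up to $j$. For large $K$ and small $\tau$, all registers are then at most $2K16^j$. The instructions are Lipschitz and their number is fixed. By Lemma 9, the next cycle takes time $O(K16^j)$ and stays within $O(1+\varepsilon K16^j)$ of the exact program started from the current registers. The exact program empties the scratch registers on every input. Their bound at $j+1$ therefore follows, with a constant independent of $j$.

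Replacing the initial scratch values by zero changes the exact path by the same order. Hence

$$y^{(j+1)}=\Phi(y^{(j)})+O(1+\varepsilon K16^j).\tag{C.2}$$

If $k$ is halting, Lemma 6 gives b). Otherwise Lemma 6 gives $\Phi(y^{(j)})=A_{k,Z}\,y^{(j)}$. This linear map performs the machine step, multiplies the scale by $16$, and does not increase the relative error. After $i$ steps both counters are at most $c_0+i$. Summing the errors in (C.2) therefore yields

$$e_{j+1}=O\Big(\sum_{i=0}^{j+1}2^{c_0+i}\Big(\frac1{K16^i}+\varepsilon\Big)\Big)=O\big(2^{c_0}(K^{-1}+2^j\varepsilon)\big).$$

By Lemma 8 and $e_j\le1/20$, we have $K16^j=O(1/\tau)$. Thus $2^j\varepsilon=O(\tau^{1/4})$. Choosing first $K$ and then $\bar n$ large gives $e_{j+1}\le1/20$. These choices depend neither on $j$ nor on whether the machine halts.

For a), take any point on the exact path started from $(y^{(j)},0)$. The current and remaining instructions map it to $(\Phi(y^{(j)}),0)$, which has norm at least $K16^j$. These instructions are Lipschitz and fix the origin. So the point has norm at least $K16^j/C$, where $C$ depends only on the program. The actual register vector is within $O(1+\varepsilon K16^j)$ of such a point. Its norm is therefore at least $K/(2C)>\sqrt K+2$. □

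### C.4. The machine does not halt

By Lemmas 8 and 10a) and (R3), some register exceeds $\sqrt K+1$ whenever a neighbour of $z$ lies in the *run* sector. By Rule 3, the latch has negative velocity on $[1.3,1.7]$. It never reaches $3$, so (8) and Lemma 8 hold forever.

The supervisor therefore revolves forever with radius in $[\frac12,5]$. Each of its coordinates $z_v$ remains bounded and is infinitely often below $2.6$ and above $3.4$. By Theorem 1b), $\pi^{\rm h}_n(1|v)$ does not converge.

Take two actions that differ only in that one has $q_v=g_0$ and the other $q_v=g_1$. By (7) and Theorem 1a), their low-level Q-values differ by

$$\frac{\gamma^{\rm l}\kappa}{2dJ}\big(\pi^{\rm h}_n(1|v)-\theta_1\big)+O(\tau^4).$$

Hence $Q^{\rm l}_n$ does not converge.

For $n\ge n_1$, Lemma 5 shows that the bonus is collected with probability $O(\tau^4)$ in every state. The expected one-step reward of the frozen policies is then at most $U_0+O(\tau^4)\le\delta U$. Thus $V_n\le\delta V^*$, which proves Theorem 2b).

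### C.5. The machine halts

Suppose the counter machine halts after $j$ steps, and assume that $z_d$ never reaches $3$. By Lemma 8, there are runs with arbitrarily small $\tau$. Choose one for which $\varepsilon K16^j\le1$ and which lasts at least ten time units beyond $j+1$ cycles. By Lemma 10b), all registers are $O(1)$ after these cycles, with a constant depending only on the program. Since $K$ is large, they stay below $\sqrt K-1$ for the next ten time units. During that time, Rules 2 and 3 raise the latch at rate at least $1/2$, a contradiction.

Consider the first index with $z_{n,d}\ge3$. There, by (A.4),

$$\bar Q^{\rm h}_n(s,0)\ge-\tau_n^3\ \text{ for all }s,\qquad \bar Q^{\rm h}_n(d,1)\le-\tau_n\psi^{-1}(3).\tag{C.3}$$

We claim that (C.3) persists. The first inequality does so exactly as in Appendix A.3, because actions with $b=0$ have nonnegative reward.

Together, the two inequalities give $\pi^{\rm h}_n(1|d)\le\sigma(3)+\tau$. By Lemma 5, the report has $q_d\ge3$ apart from mass $O(\tau^4)$, and then $f_d(q)=W$. Since $Q^{\rm h}_n\le U/(1-\gamma^{\rm h})$ always, the Bellman target of the entry $(d,1)$ is at most $-2+O(\tau^4)$. By (A.2), this entry decreases by at least $\beta_np_n(d,1)/2$ whenever it is at least $-1$. By (A.1), the second inequality of (C.3) persists. Since $\sum_n\beta_np_n(d,1)=\infty$, the entry eventually stays below $-1/2$.

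Consequently $\pi^{\rm h}_n(1|d)\to0$, and eventually $q_d=L$ apart from mass $O(\tau^4)$. Up to an error of that order, goal $0$ now earns $U$ in every state. Goal $1$ earns $-W$ in the states $1,\dots,d$ and $-1$ in state $0$. Define

$$Q^{{\rm h},*}(s,0)=V^*,\qquad Q^{{\rm h},*}(0,1)=-1+\gamma^{\rm h}V^*,\qquad Q^{{\rm h},*}(v,1)=-W+\gamma^{\rm h}V^*\quad(v\ge1).$$

Its maximum over goals is $V^*$ in every state, so $\mathcal T^{\rm h}_{\pi^{\rm l}_n}Q^{{\rm h},*}=Q^{{\rm h},*}+O(\tau^4)$. Lemma 4, applied to (A.2) with $E=E_\beta+\eta<1$, gives $Q^{\rm h}_n\to Q^{{\rm h},*}$.

Thus $\pi^{\rm h}_n$ converges to the policy $\pi^{{\rm h},*}$ that always selects goal $0$. By Theorem 1a), $Q^{\rm l}_n\to\lambda(\pi^{{\rm h},*})$. The limiting policies are those of Lemma 2, so the limit solves (1) and $V_n\to V^*$. This proves Theorem 2a). □
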